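# Minimax bias of consistent regression estimators under cellwise and casewise contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cellwise robust regression estimator must distrust extreme cells, but it should remain consistent when the covariates are clean and non-normal. We determine the price of this requirement. Consider all estimators that are consistent whenever the covariates satisfy a given exponential or Pareto tail bound. For exponential tails, and for Pareto tails of index $q>2$, we find their smallest possible maximum bias as the number $p$ of covariates grows, including its constant. The answer is an explicit set of slopes: cellwise contamination can drive every consistent estimator to essentially any point of this set. We propose an estimator that essentially never leaves the set, even when a small fraction of casewise outliers is added. It is computed by convex programming, and on clean data it eventually coincides with least squares or any other chosen strongly consistent estimator. The best cellwise breakdown point has order $1/(\sqrt p\log p)$ for exponential tails and $p^{-q/(2(q-1))}$ for $q>2$, with explicit constants. For $q\le2$ it has order $1/p$, as for casewise methods.

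## 1 Introduction

When outliers replace whole cases, robust regression needs little knowledge of the covariates. Classical estimators combine breakdown point $1/2$ with consistency under very weak conditions on the covariate distribution, and there is a well developed minimax bias theory (Huber, 1964; Martin et al., 1989; He and Simpson, 1993). Cellwise contamination (Alqallaf et al., 2009) is different, because deciding whether a cell is too extreme requires an assumption about the tails of the clean data. Leung et al. (2016) addressed this with a *consistent filter*, which asymptotically flags nothing if the tails are exponential or lighter. Their three-step (3S) estimator is consistent on this whole nonparametric class. They chose exponential over Pareto tails as an empirical compromise between consistency and robustness, and they assessed robustness by simulation. How much robustness is compatible with a given tail class was left unknown.

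Later work gives partial information. Raymaekers and Rousseeuw (2023) showed that regression and scale equivariance limit the cellwise breakdown point to about $1/(p+1)$. Ridge-penalized estimators escape this bound. The cellLTS estimator has finite-sample breakdown point near $1/2$ (Raymaekers and Rousseeuw, 2026), and Centofanti et al. (2026) give breakdown bounds and influence functions for multivariate regression. These results do not bound the bias at a fixed contamination level as the sample size grows. Closest to our work, Diakonikolas et al. (2025) found the optimal error up to constant factors when the covariates are known to be independent standard normal variables. In that setting, nontrivial estimation ends at a contamination level of order $p^{-1/2}$. See Hubert et al. (2026) for a review.

In this paper, we solve the minimax bias problem, for large $p$, among estimators that are consistent on a tail class. Let $\beta$ be the true slope and $\epsilon$ the fraction of contaminated cells in each column. The tail class enters through one integral $\Lambda(\epsilon)$, and the solution is the set
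$$
\Gamma(\epsilon)=\big\{\gamma\in\mathbb R^p:\ E|(\gamma-\beta)^\top X|\le\Lambda(\epsilon)\|\gamma\|_1\big\}.\tag{1}
$$
Up to a vanishing error, every $\gamma\in\Gamma(\epsilon)$ is the slope of a contaminated distribution that is *exactly* a clean regression model in the tail class. No consistent estimator can resist such contamination. Conversely, we construct an estimator, called checked regression, whose distance from $\Gamma(\epsilon)$ vanishes. It is therefore asymptotically minimax for all Lipschitz losses simultaneously.

Several ingredients have precedents. Bounding the bias by a model distribution inside a contamination neighborhood follows He and Simpson (1993). Raymaekers and Rousseeuw (2023) move a case to a hyperplane by changing one cell, and Diakonikolas et al. (2025) spread such a move over many cells. Constraints resembling (1) occur in regression with uncertain designs (Rosenbaum and Tsybakov, 2010; Xu et al., 2010). Our pilot estimator follows the strategy of Pensia et al. (2020), and checking an efficient estimate against a robust one appears in He and Wang (1996).

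Section 2 describes the filter and Section 3 the estimator. Section 4 states the results, and Section 5 evaluates them for normal covariates. Section 6 concludes. The proofs are in the supplementary material that follows the references.

## 2 Consistent filter

Fix $\alpha=0.2$ and $t_0=1/\log2$. As reference tails we use the generalized Pareto survival functions with median one,
$$
S_q(t)=\{1+(2^{1/q}-1)t\}^{-q}\quad(0<q<\infty),\qquad S_\infty(t)=2^{-t}.
$$
The tail class of index $q$ consists of the real random variables $X$ that satisfy the following assumption.

**Assumption 2.1.** The distribution of $X$ is continuous. For each of $X$ and $-X$, the quantiles $\eta$ and $\eta+s$ of orders $1-\alpha$ and $1-\alpha/2$ are unique, and the probability of exceeding $\eta+st$ is at most $\alpha S_q(t)$ for all $t\ge t_0$.

For $q=\infty$ this is the assumption of Leung et al. (2016), with uniqueness of the quantiles made explicit.

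Given $X_1,\dots,X_n$, let $\hat\eta$ and $\hat\eta+\hat s$ be the corresponding sample quantiles, and set
$$
\hat d=\sup_{t\ge t_0}\Big\{\frac1n\#\{i:X_i>\hat\eta+\hat st\}-\alpha S_q(t)\Big\}^+ .
$$
Flag the $\lceil n\hat d\rceil$ largest observations, breaking ties arbitrarily. Treat the lower tail by doing the same with $-X_1,\dots,-X_n$. Put $U_i=0$ if $X_i$ is flagged and $U_i=1$ otherwise. Apart from rounding and ties, this is the filter of Leung et al. (2016), which builds on Gervini and Yohai (2002). For any data set,
$$
\frac1n\#\{i:U_i=1,\ X_i>\hat\eta+\hat st\}\le\alpha S_q(t),\qquad t\ge t_0,\tag{2}
$$
and similarly in the lower tail. The case $q=\infty$ of the next lemma is their Theorem 2.1.

**Lemma 2.1.** *For a random sample satisfying Assumption 2.1, the fraction of flagged observations tends to zero a.s.*

## 3 Checked regression

Consider independent and identically distributed observations from the model
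$$
Y_i=a+X_i^\top\beta+e_i,\qquad X_i\in\mathbb R^p,\tag{3}
$$
with $e_i$ independent of $X_i$. Write $\|\cdot\|$ for the Euclidean norm. Let $\psi_K(x)=\max\{-K,\min(x,K)\}$, applied coordinatewise to vectors.

The estimator has tuning constants $K,L\ge1$. Its input includes a slope estimate $b$ that we would like to report if the data were clean, such as least squares (LS).

**Step 1.** Filter each covariate to obtain indicators $U_{ij}$. Define the clipped covariates and their retained excesses by
$$
X_i^K=\psi_K(X_i),\qquad V_{ij}=U_{ij}(X_{ij}-X_{ij}^K).
$$

**Step 2.** Let $x_i=(1,X_i^{K\top})^\top$. Choose case weights $w_i\in[0,1]$ to maximize $\sum_iw_i$ subject to $n^{-1}\sum_iw_ix_ix_i^\top\preceq LI$. The pilot estimate $\tilde\theta=(\tilde a,\tilde\beta^\top)^\top$ is a minimizer of $\sum_iw_i|Y_i-x_i^\top\theta|$.

**Step 3.** If $b=\tilde\beta$, set $\hat\beta=b$. Otherwise put $u=(\tilde\beta-b)/\|\tilde\beta-b\|$, $\nu=(1+\|b\|^2)^{1/2}$ and
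$$
r_i=\frac{Y_i-\tilde a-b^\top X_i^K}{\nu},\qquad f_i=\psi_1(Lu^\top X_i^K),\qquad g_i=\frac{f_i-\bar f}{1+|\bar f|},
$$
where $\bar f$ is the mean of the $f_i$. Set $\hat\beta=b$ if
$$
\frac1n\sum_ig_i\psi_L(r_i)\le\frac1n\sum_i\min\Big\{\frac{|b^\top V_i|}{\nu},2L\Big\}+\frac1L,\tag{4}
$$
and set $\hat\beta=\tilde\beta$ otherwise.

Note that $|g_i|\le1$ and $\sum_ig_i=0$. The left side of (4) measures how badly $b$ fits the clipped data. The right side is the lack of fit that the unflagged tails can explain. Besides computing $b$, the procedure needs only sorting, one semidefinite program and one linear program.

## 4 Asymptotic properties of checked regression

### 4.1 Clean data

**Theorem 4.1.** *Suppose that (3) holds, that each covariate satisfies Assumption 2.1, and that $b\to\beta$ a.s. Then, for any $K,L\ge1$, almost surely $\hat\beta=b$ for all sufficiently large $n$.*

Thus $\hat\beta$ inherits the limiting distribution, efficiency and confidence intervals of $b$.

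We call a sequence of estimators $T=(T_n)$ **$q$-consistent** if it converges in probability to the slope in every model (3) such that

- the errors are normal, and
- the covariate vector has a density whose margins satisfy Assumption 2.1 with index $q$.

No equivariance is required. The 3S-estimator is $\infty$-consistent (Leung et al., 2016, Corollary 4.2).

LS is strongly consistent for i.i.d. centered errors of finite variance whenever the smallest eigenvalue of the design cross-product matrix diverges (Lai et al., 1978). This condition holds a.s. in the models above. Hence checked regression based on LS is $q$-consistent. In statements about $q$-consistent estimators, $b$ may be LS or any other estimator that is strongly consistent in these models.

### 4.2 Contaminated data

We evaluate robustness at a central model $H_0$ of the form (3). The constant $A\ge1$ and the distribution $G_0$ below do not depend on $p$.

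**Assumption 4.1.** The vector $X$ has a density and is distributed as $-X$. Its coordinates have a common distribution $G_0$ with a positive continuous density. For all unit vectors $u$,
$$
E|u^\top X|\ge1/A,\qquad E(u^\top X)^2\le A^2 .
$$
Moreover, $\|\beta\|\le A$ and $e\sim N(0,\sigma^2)$ with $0<\sigma\le A$.

From now on $\eta$ and $s$ refer to $G_0$, and $\bar G_0=1-G_0$. The second assumption says that the central tails are lighter than the reference tail.

**Assumption 4.2.** $\bar G_0(\eta+st)<\alpha S_q(t)$ for all $t\ge t_0$, and $\bar G_0(ct)/S_q(t)\to0$ as $t\to\infty$ for every $c>0$.

Normal covariates with unit variances and bounded condition number satisfy these conditions for every $q$ (Section 5).

The neighborhood $\mathcal N(\epsilon,\delta)$ contains the laws of all $(X^*,Y^*)$ that can be coupled with $(X,Y)\sim H_0$ as follows. There is an event $O$ with $P(O)\le\delta$, which represents casewise outliers. For each of the $p+1$ coordinates, the probability that it is changed and $O$ does not occur is at most $\epsilon$.

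Similarly, an *$(\epsilon,\delta)$-corruption* of a sample replaces at most $\delta n$ cases and at most $\epsilon n$ further cells in each column. As in the usual definition of cellwise breakdown, the replacements may depend on the data.

Define
$$
m(v)=E|v^\top X|,\qquad\kappa=\min_{v\ne0}\frac{m(v)}{\|v\|_1},\qquad\Lambda(\epsilon)=s\int_0^\infty\min\{\epsilon,2\alpha S_q(t)\}\,dt .
$$
Assumption 4.1 gives $1/(A\sqrt p)\le\kappa\le A/\sqrt p$. For $0<\epsilon\le2\alpha$, integration gives
$$
\Lambda(\epsilon)=
\begin{cases}
\dfrac{s\epsilon}{\log2}\Big(1+\log\dfrac{2\alpha}{\epsilon}\Big),&q=\infty,\\[3mm]
\dfrac{s\epsilon}{2^{1/q}-1}\Big\{\dfrac q{q-1}\Big(\dfrac{2\alpha}\epsilon\Big)^{1/q}-1\Big\},&1<q<\infty .
\end{cases}\tag{5}
$$

The next two theorems hold for each fixed $p$, with constants that do not depend on $p$. The first identifies slopes that every consistent estimator can be forced to report.

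**Theorem 4.2.** *Suppose that Assumptions 4.1–4.2 hold with $2<q\le\infty$, and let $0<\vartheta<1$. There are $\epsilon_0,C_0>0$, depending only on $\vartheta$, $q$ and $G_0$, such that the following holds. If $0<\epsilon\le\epsilon_0$ and $\gamma\ne0$ satisfy*
$$
m(\gamma-\beta)\le(1-\vartheta)\Lambda(\epsilon)\|\gamma\|_1,\qquad\epsilon\,\frac{\|\gamma\|_1^2}{\|\gamma\|^2}\ge C_0\log\frac1\epsilon,\tag{6}
$$
*then $\mathcal N(\epsilon,0)$ contains a model (3) with slope $\gamma$, normal errors, and a covariate density whose margins satisfy Assumption 2.1. Under this distribution every $q$-consistent estimator converges to $\gamma$.*

For the converse, put
$$
\tau(K)=2\int_K^\infty\bar G_0(x)\,dx,\qquad\omega=\delta+\sqrt p\,\{K\epsilon+\tau(K)\},\qquad\zeta=\frac1L+L^2\omega .
$$

**Theorem 4.3.** *Suppose that Assumption 4.1 holds. There are $c,C,K_0>0$, depending only on $A$ and $G_0$, such that the following holds. Let $0<q\le\infty$, $\Lambda(\epsilon)<\infty$, $K\ge K_0$ and $\zeta\le c$. Almost surely, for all sufficiently large $n$,*
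$$
m(\hat\beta-\beta)\le\Lambda(\epsilon)\|\hat\beta\|_1+C\zeta(1+\|\hat\beta\|)\tag{7}
$$
*simultaneously for all $(\epsilon,\delta)$-corruptions of a sample from $H_0$ and all values of $b$.*

### 4.3 Minimax bias and breakdown point

For a 1-Lipschitz loss $\ell:\mathbb R^p\to\mathbb R$, define
$$
B_\ell(T;\epsilon,\delta)=\sup_{H\in\mathcal N(\epsilon,\delta)}\ \inf\big\{x:\ P_H(\ell(T_n)>x)\to0\text{ as }n\to\infty\big\}.
$$
The choice $\ell(\gamma)=\|\gamma-\beta\|$ gives the maximum asymptotic bias, denoted by $B$. The cellwise breakdown point is $\epsilon^*(T)=\sup\{\epsilon:B(T;\epsilon,\delta)<\infty\}$. Let $\epsilon_q^*$ be its supremum over all $q$-consistent $T$.

Now let $p\to\infty$ and $\delta=\delta_p\to0$. Put $h_p=\log p$ if $q=\infty$, and $h_p=p^{1/(2(q-1))}$ if $2<q<\infty$. Choose $K=K_p$ and $L=L_p$ so that
$$
L\to\infty,\qquad L^2\{\delta+K/h_p+\sqrt p\,\tau(K)\}\to0 .\tag{8}
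$$
Assumption 4.2 guarantees that such a choice exists. It does not involve $\epsilon$, $\beta$, $\sigma$ or the dependence among the covariates. The following is our main result.

**Theorem 4.4.** *Suppose that Assumptions 4.1–4.2 hold with $2<q\le\infty$, that (8) holds, and that $\epsilon=\epsilon_p$.*

*(a) If $\limsup\Lambda(\epsilon)/\kappa<1$, then, uniformly over 1-Lipschitz losses $\ell$,*
$$
\max_{\Gamma(\epsilon)}\ell-o(1)\ \le\inf_{T\ q\text{-consistent}}B_\ell(T;\epsilon,\delta)\ \le\ B_\ell(\hat\beta;\epsilon,\delta)\ \le\ \max_{\Gamma(\epsilon)}\ell+o(1).
$$

*(b) If $\liminf\Lambda(\epsilon)/\kappa>1$, then, for all large $p$, every $q$-consistent estimator has $B(T;\epsilon,0)=\infty$.*

**Corollary 4.5.** *Under the conditions of Theorem 4.4,*
$$
\epsilon^*(\hat\beta)\sim\epsilon_q^*\sim
\begin{cases}
\dfrac{2\kappa\log2}{s\log p},&q=\infty,\\[3mm]
\Big\{\dfrac{(q-1)(2^{1/q}-1)\kappa}{sq(2\alpha)^{1/q}}\Big\}^{q/(q-1)},&2<q<\infty .
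\end{cases}
$$

When the reference tail has infinite variance, the advantage over casewise methods is at most a constant factor.

**Theorem 4.6.** *Suppose that Assumptions 4.1–4.2 hold with $0<q\le2$. There are $c,k,\delta_0>0$ such that $c/p\le\epsilon_q^*\le k/p$ for all $\delta\le\delta_0$ and all large $p$. If $q<2$, one can take $k=1$.*

**Remark 4.1.** Let $q>2$. If $\delta>0$ is small but fixed, the choice $L=\delta^{-1/3}$ gives Theorem 4.4(a) with an additional $O(\delta^{1/3})$ in the upper bound. The order of the best breakdown point is unchanged. For fixed $\delta>0$, breakdown occurs at this order even if the positions of the cellwise outliers are independent of each other and of the data.

**Remark 4.2.** Let $q=\infty$ and let the central covariates be normal. The covariate distributions used for the lower bounds in Theorem 4.4 satisfy $E\exp(c|u^\top X^*|)\le C$ for all unit vectors $u$, with constants free of $p$. Those lower bounds therefore persist if consistency is required only under this additional multivariate tail condition.

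## 5 Normal covariates

Let $X\sim N_p(0,\Sigma)$, where $\Sigma$ is a correlation matrix with bounded condition number. Then $s=\Phi^{-1}(0.9)-\Phi^{-1}(0.8)\approx0.440$.

The function $\log\{1-\Phi(\eta+st)\}-\log(\alpha2^{-t})$ is strictly concave and vanishes at $t=0$ and $t=1$, so it is negative for $t\ge t_0$. Since $S_q(t)\ge2^{-t}$ for $t\ge1$, and normal tails decay faster than any exponential, Assumption 4.2 holds for every $q$. Condition (8) is met by
$$
K=2\sqrt{\log p},\qquad L=\{\delta+(\log p)^{-1/2}\}^{-1/3}.
$$

Here $m(v)=(2v^\top\Sigma v/\pi)^{1/2}$, and hence
$$
\kappa=\sqrt{2/\pi}\,\Big(\max_{z\in\{-1,1\}^p}z^\top\Sigma^{-1}z\Big)^{-1/2}.
$$
The maximum is at least $\operatorname{tr}\Sigma^{-1}\ge p$. To first order, correlation among the covariates therefore never raises the best breakdown point.

For $\Sigma=I$, put $r=\Lambda(\epsilon)\sqrt{\pi p/2}$. Then $\Gamma(\epsilon)=\{\gamma:\|\gamma-\beta\|\le r\|\gamma\|_1/\sqrt p\}$. We have $\|\gamma\|_1\le\|\beta\|_1+\sqrt p\|\gamma-\beta\|$, with equality when the coordinates of $\gamma-\beta$ have equal size and the signs of those of $\beta$. For $q>2$ and $\limsup r<1$, the minimax bias curve is therefore
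$$
\inf_{T\ q\text{-consistent}}B(T;\epsilon,\delta)=\frac r{1-r}\,\frac{\|\beta\|_1}{\sqrt p}+o(1).
$$
For dense slopes the bias grows continuously to infinity as $r\uparrow1$. For sparse slopes it is negligible until breakdown occurs at $r=1$.

For the exponential class of Leung et al. (2016), Corollary 4.5 gives
$$
\epsilon_\infty^*\sim\frac{2.514\ldots}{\sqrt p\,\log p}.
$$
This limit applies to 3S-regression and to every other estimator with the same consistency guarantee.

## 6 Concluding remarks

The choice of reference tail has an exact cost, given by $\Lambda(\epsilon)$. Relative to the threshold $p^{-1/2}$ for known normal covariates, consistency for exponential tails costs a logarithmic factor in the breakdown point. Pareto tails cost a power of $p$, and infinite variance removes the advantage of cellwise methods. A univariate consistent filter suffices to attain the optimum.

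The bias in Theorem 4.4 is due entirely to the demand for consistency. The pilot $\tilde\beta$, which need not be consistent, has vanishing bias in the same regime, by (12) below.

Finite-sample breakdown points near $1/2$ do not contradict these results, because they allow the bound on the estimate to grow with $n$. By Theorem 4.4(b), for large $p$ any such estimator either is inconsistent at some clean model with exponential tails, or has infinite maximum asymptotic bias at a contamination level of order $1/(\sqrt p\log p)$.

Our sharp constants concern symmetric central models, with $n\to\infty$ before $p\to\infty$ and with $\delta\to0$. For exponential tails the remainders decrease only logarithmically, and we make no claim about moderate $p$. The lower bounds use outlier values that depend on the rest of the case. The exact minimax bias for a fixed positive $\delta$ remains open.

---

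# Supplementary material: Proofs of lemmas and theorems

## S.1 Proofs of Lemma 2.1 and Theorem 4.1

**Proof of Lemma 2.1.** It suffices to treat the upper tail. Let $G$ be the distribution function of $X$. Uniqueness of the quantiles gives $(\hat\eta,\hat s)\to(\eta,s)$ a.s., and continuity gives $s>0$. Thus $G(\hat\eta+\hat st)\to G(\eta+st)$, uniformly in $t$ by Pólya's theorem. By the Glivenko–Cantelli theorem, the first $G$ can be replaced by the empirical distribution function. Assumption 2.1 now gives $\hat d\to0$ a.s. ∎

**Proof of Theorem 4.1.** We show that (4) eventually holds whenever $b\ne\tilde\beta$. If case $i$ has no flagged cell, then
$$
r_i=r_i^0+\frac{(\beta-b)^\top X_i}\nu+\frac{b^\top V_i}\nu,\qquad r_i^0=\frac{e_i+a-\tilde a}\nu .
$$
Let $\phi_n$ be the fraction of cases with a flagged cell. Since $|g_i|\le1$ and $|\psi_L(x+y)-\psi_L(x)|\le\min(|y|,2L)$, the left side of (4) exceeds the first term on its right side by at most
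$$
\Big|\frac1n\sum_ig_i\psi_L(r_i^0)\Big|+\frac1n\sum_i\min\{\|b-\beta\|\|X_i\|,2L\}+2L\phi_n .
$$
The last term tends to zero a.s. by Lemma 2.1. So does the middle term, by $b\to\beta$, the strong law and dominated convergence.

The first term is at most the absolute sample covariance between a function of $X_i$ from the class $\{\psi_1(Lu^\top\psi_K(\cdot)):\|u\|=1\}$ and a monotone function of $e_i$ bounded by $L$. Both classes are uniformly bounded and have finite $L_1$ bracketing numbers, so the same holds for their products. The strong law holds uniformly over any class with finite bracketing numbers (van der Vaart, 1998, Theorem 19.4). All the population covariances vanish by independence, so the first term also tends to zero a.s. The sum is eventually below $1/L$. ∎

## S.2 Proof of Theorem 4.2

We use two lemmas. The first shows which perturbations stay in the tail class.

**Lemma S.1.** *Let $0<d\le1/4$ and $t_1\ge t_0$. Under Assumptions 4.1–4.2 there is $\epsilon_1>0$, depending only on $d,t_1,q,G_0$, with the following property. Let $X\sim G_0$, and let $D$ be a random variable, possibly dependent on $X$, with $P(D\ne0)\le\epsilon_1$ and*
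$$
P\{\pm D>(1-2d)st\}\le(1-d)\alpha S_q(t),\qquad t\ge t_1,\tag{9}
$$
*for both signs. If $X+D$ has a continuous, strictly increasing distribution function, then it satisfies Assumption 2.1.*

**Proof.** By symmetry, consider only the upper tail. Let $\eta^*,s^*$ be the quantile parameters of $X+D$. They tend to $\eta>0$ and $s$, uniformly in $D$, as $\epsilon_1\to0$. We may thus assume $\eta^*\ge0$ and $s^*\ge(1-d)s$.

Choose $t_2\ge t_1$ such that $\bar G_0(dst)\le d\alpha S_q(t)$ for $t\ge t_2$. For these $t$,
$$
P(X+D>\eta^*+s^*t)\le\bar G_0(dst)+P\{D>(1-2d)st\}\le\alpha S_q(t).
$$
For $t\in[t_0,t_2]$ the same probability is at most $\bar G_0(\eta^*+s^*t)+\epsilon_1$. By compactness and the strict inequality in Assumption 4.2, this is below $\alpha S_q(t)$ when $\epsilon_1$ is small. ∎

The second lemma produces an exact regression model. Write $e=e'+e''$, where $e'$ and $e''$ are independent, nondegenerate, centered normal variables, independent of $X$. Put
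$$
W=(\beta-\gamma)^\top X+e' .
$$

**Lemma S.2.** *Let $\xi$ be a random vector in $\mathbb R^p$ such that $(X,e',\xi)$ is independent of $e''$. Suppose that $\xi$ always equals one of finitely many random vectors, each of which is independent of $(X,e')$. Set*
$$
X^*=X+W\xi,\qquad Y^*=a+\gamma^\top X^*+e'' .
$$
*Then $X^*$ has a density, $(X^*,Y^*)$ follows (3) with slope $\gamma$ and normal errors, and $Y^*=Y$ whenever $\gamma^\top\xi=1$.*

**Proof.** The last two claims follow from the definitions. For a fixed vector $z$, the linear map $(x,y)\mapsto x+\{(\beta-\gamma)^\top x+y\}z$ is onto $\mathbb R^p$, because $y$ can be chosen to make the braces vanish. Since $(X,e')$ has a density, so does $X+Wz$. By conditioning, this remains true for a random $z$ independent of $(X,e')$. A finite union bound shows that $X^*$ gives probability zero to every Lebesgue null set. ∎

**Proof of Theorem 4.2.** Put $d=\vartheta/6$ and $\mu=(1-2d)^3\Lambda(\epsilon)\|\gamma\|_1$. Take $\epsilon_0=\min(d,\alpha,\epsilon_1)$, with $\epsilon_1$ from Lemma S.1 for $t_1=t_0$. By (6), $m(\gamma-\beta)<\mu$. We can therefore make the variance of $e'$ so small that $E|W|\le\mu$.

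*Construction.* Let $F=\{|W|\le\mu/((1-d)\epsilon)\}$. By Markov's inequality, $P(F^c)\le(1-d)\epsilon$. Define
$$
\pi(W)=\epsilon\{(1-2d)|W|/\mu+d\}\,1_F .
$$
Then $\pi(W)\le(1-2d)/(1-d)+d\epsilon<1$ and $E\pi(W)\le(1-d)\epsilon$.

Given $(X,e',e'')$, draw independent Bernoulli variables $B_1,\dots,B_p$ with success probability $\pi(W)$. Independently of everything else, draw i.i.d. $M_1,\dots,M_p$ with
$$
P\{M_j>(1-2d)st\}=\min\{1,2\alpha S_q(t)/\epsilon\},\qquad t\ge0 .
$$
Thus $\epsilon EM_1=(1-2d)\Lambda(\epsilon)$. Put $Q=\sum_j|\gamma_j|B_jM_j$. On the event $\{Q\ge|W|>0\}$ let
$$
\xi_j=\operatorname{sign}(\gamma_j)B_jM_j/Q,
$$
so that $\gamma^\top\xi=1$. Elsewhere let $\xi=0$. Since $(B_1,\dots,B_p)$ takes finitely many values, Lemma S.2 applies.

*The covariates.* The change $D_j=W\xi_j$ satisfies $|D_j|\le B_jM_j$, so $P(D_j\ne0)\le\epsilon$. When it is nonzero, its sign is that of $\gamma_jW$. Since $W$ is symmetric and $\pi$ is even,
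$$
P\{\pm D_j>(1-2d)st\}\le\frac{(1-d)\epsilon}2\cdot\frac{2\alpha S_q(t)}\epsilon ,
$$
which is (9). The distribution function of $X_j^*$ is strictly increasing, because $\pi(W)<1$ and $G_0$ has a positive density. By Lemma S.1, each $X_j^*$ satisfies Assumption 2.1.

*The response.* Since $W\ne0$ a.s., it remains to show that $P(Q<|W|)\le\epsilon$.

First, $(EM_1)^2\ge c_qEM_1^2$ for some $c_q>0$ depending only on $q$. Indeed, $M_1$ is distributed as a constant multiple of
$$
S_q^{-1}\{\epsilon Z/(2\alpha)\}\big/S_q^{-1}\{\epsilon/(2\alpha)\},
$$
with $Z$ uniform on $(0,1)$. This ratio is at least one. As $\epsilon\le\alpha$, it is at most $1+\log_2(1/Z)$ if $q=\infty$, and at most $Z^{-1/q}/(1-2^{-1/q})$ otherwise. Both bounds are square integrable because $q>2$.

For independent nonnegative variables $N_j$ and $x>0$, Maurer (2003) gives
$$
P\Big(\sum_jN_j\le\sum_jEN_j-x\Big)\le\exp\Big\{-\frac{x^2}{2\sum_jEN_j^2}\Big\}.
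$$
On $F$ we have $\pi(W)\ge d\epsilon$ and
$$
E(Q\mid W)=\frac{\pi(W)}\epsilon(1-2d)\Lambda(\epsilon)\|\gamma\|_1\ge\frac{|W|}{1-2d}.
$$
Apply the inequality conditionally, with $x=2d\,E(Q\mid W)$. On $F$ this yields
$$
P(Q<|W|\mid W)\le P\{Q\le(1-2d)E(Q\mid W)\mid W\}\le\exp\Big\{-2d^3c_q\epsilon\frac{\|\gamma\|_1^2}{\|\gamma\|^2}\Big\}.\tag{10}
$$
With $C_0=1/(d^3c_q)$, the last expression is at most $\epsilon^2\le d\epsilon$. Adding $P(F^c)$ gives $P(Y^*\ne Y)\le\epsilon$. ∎

## S.3 Proof of Theorem 4.3

In this section $(X_i,Y_i)$ are the clean observations and $(X_i^*,Y_i^*)$ the corrupted ones. All quantities from Section 3 are computed from the corrupted data. Constants depend only on $A$ and $G_0$ and may change from line to line.

Take $K_0=\eta+st_0+1$. Then $\epsilon+\delta\le\omega$, and $\omega>0$ because $\tau(K)>0$. Also $\sqrt{L\omega}\le\zeta/2$. A small value of $\zeta$ makes $L$ large and $\omega$ small.

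Put $z_i=(1,X_i^\top)^\top$ and $\theta=(a,\beta^\top)^\top$. Almost surely, the following hold for all large $n$.

1. $n^{-1}\sum_iz_iz_i^\top\preceq2A^2I$.
2. In each clean column, $n^{-1}\sum_i(|X_{ij}|-K)^+\le2\tau(K)$, and the empirical distribution function is within $\omega$ of $G_0$.
3. The sample means of
$$
|e-v^\top z|-|e|,\qquad\psi_1(Lu^\top X),\qquad\psi_1(Lu^\top X)\,\psi_L(\lambda e+tu^\top X)
$$
are within $\omega$ of their expectations, uniformly over $\|v\|\le1$, $\|u\|=1$, $0\le\lambda\le1$ and $0\le t\le A+2$.

Property 3 is the uniform strong law for functions that are continuous in a compact parameter and have an integrable envelope. These properties involve only the clean sample. The rest of the proof is deterministic.

**Step 1: the effect of clipping.** Let $\mathcal O$ be the set of replaced cases. Let $I_j$ be the set of other cases in which covariate $j$ was replaced. Put $\Delta_i=\psi_K(X_i^*)-X_i$. For $i\notin\mathcal O$,
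$$
|\Delta_{ij}|\le2K\,1\{i\in I_j\}+(|X_{ij}|-K)^+,\qquad\text{so}\qquad\frac1n\sum_{i\notin\mathcal O}|\Delta_{ij}|\le\frac{2\omega}{\sqrt p}.
$$
By Markov's inequality, at most $\omega n$ of these cases have $\|\Delta_i\|_1>2\sqrt p$.

Call case $i$ *good* if $i\notin\mathcal O$, $Y_i^*=Y_i$ and $\|\Delta_i\|_1\le2\sqrt p$. At most $2\omega n$ cases are not good. Using $\|v\|_1\le\sqrt p\|v\|$ and $(v^\top\Delta_i)^2\le\|\Delta_i\|_1\sum_jv_j^2|\Delta_{ij}|$, we obtain, for all $v\in\mathbb R^p$,
$$
\frac1n\sum_{\rm good}|v^\top\Delta_i|\le2\omega\|v\|,\qquad\frac1n\sum_{\rm good}(v^\top\Delta_i)^2\le4\omega\|v\|^2 .\tag{11}
$$

**Step 2: the pilot.** By (11) and property 1,
$$
\frac1n\sum_{\rm good}x_ix_i^\top\preceq(4A^2+8\omega)I\preceq LI .
$$
The indicator of the good cases is thus a feasible weight vector. By optimality, $\sum_i(1-w_i)\le2\omega n$.

For $v\in\mathbb R^{p+1}$ define
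$$
J(v)=\frac1n\sum_iw_i\{|Y_i^*-x_i^\top(\theta+v)|-|Y_i^*-x_i^\top\theta|\},\qquad J_0(v)=\frac1n\sum_i\{|e_i-z_i^\top v|-|e_i|\}.
$$
For $\|v\|\le1$ we pass from $J$ to $J_0$ in three moves.

- Deleting the cases that are not good costs at most $\sqrt{2\omega L}\,\|v\|$, by Cauchy–Schwarz and the constraint on the weights.
- Replacing $x_i$ by $z_i$ in the good cases costs at most $2\omega(2A+1)$, by (11).
- Restoring the missing weight, which totals at most $4\omega n$, costs at most $\sqrt{8A^2\omega}\,\|v\|$, by Cauchy–Schwarz and property 1.

Hence $|J(v)-J_0(v)|\le C\sqrt{L\omega}\,\|v\|+C\omega$.

The function $\varphi(t)=E|e-t|-E|e|$ is even and convex. For $t\ge0$ it satisfies $\varphi'(t)=2\Phi(t/\sigma)-1\ge2\Phi(t/A)-1$. So $\varphi(t)\ge ct^2$ on $[0,1]$.

Write $v=(v_0,v_1^\top)^\top$. Symmetry of $X$ gives $E|v^\top z|\ge\max\{|v_0|,m(v_1)\}\ge\|v\|/(2A)$. By Jensen's inequality, the population version of $J_0(v)$ is at least $\varphi(E|v^\top z|)\ge c\|v\|^2$. With property 3,
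$$
J(v)\ge c\|v\|^2-C\sqrt{L\omega}\,\|v\|-C\omega,\qquad\|v\|\le1 .
$$
For a large constant $C_1$ and small $\zeta$, this is positive on the sphere of radius $C_1\sqrt{L\omega}\le1$. Since $J$ is convex and $J(0)=0$, every minimizer lies inside that sphere. Therefore
$$
\|\tilde\theta-\theta\|\le C_1\sqrt{L\omega}\le\min(1,C\zeta).\tag{12}
$$
This proves (7) if $\hat\beta=\tilde\beta$. From now on suppose that $\hat\beta=b\ne\tilde\beta$, so that (4) holds.

**Step 3: the left side of (4).** Put
$$
t=\|\tilde\beta-b\|/\nu\le A+2,\qquad f_i^0=\psi_1(Lu^\top X_i),\qquad R_i=e_i/\nu+tu^\top X_i .
$$
For a good case, $\nu(r_i-R_i)=(\theta-\tilde\theta)^\top z_i-b^\top\Delta_i$. By (11), (12) and property 1,
$$
\frac1n\sum_i|\psi_L(r_i)-\psi_L(R_i)|\le4L\omega+C\zeta+2\omega\le C\zeta .
$$
Similarly, $n^{-1}\sum_i|f_i-f_i^0|\le2L\omega+4\omega\le6L\omega$. By symmetry $E\psi_1(Lu^\top X)=0$, so property 3 gives $|\bar f|\le7L\omega$. Since $|g_i-f_i|\le2|\bar f|$, it follows that $n^{-1}\sum_i|g_i-f_i^0|\le20L\omega$. Consequently
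$$
\frac1n\sum_ig_i\psi_L(r_i)\ge\frac1n\sum_if_i^0\psi_L(R_i)-C\zeta .
$$

Now use the inequalities $|\psi_L(x)-x|\le x^2/(4L)$ and $x\psi_1(Lx)\ge|x|-1/L$. As $e$ is centered and independent of $X$, for fixed $u,t,\nu$ they give
$$
E\{\psi_1(Lu^\top X)\,\psi_L(e/\nu+tu^\top X)\}\ge t\,m(u)-C/L .
$$
Also $t\,m(u)=m(b-\tilde\beta)/\nu$. By property 3 and (12),
$$
\frac1n\sum_ig_i\psi_L(r_i)\ge\frac{m(b-\beta)}\nu-C\zeta .\tag{13}
$$

**Step 4: the right side of (4).** The empirical distribution function of each corrupted column is within $2\omega$ of $G_0$. Hence $|\hat\eta-\eta|+|\hat s-s|\le C\omega$ in both tails of every column. In particular, $\hat s\le s':=(1+C\omega)s$ and $\hat\eta+\hat st_0\le K$.

By (2), for every $x\ge0$, at most a fraction $2\alpha S_q(x/s')$ of a column is unflagged and exceeds $K+x$ in absolute value. Since $\#I_j\le\epsilon n$,
$$
\frac1n\sum_{i\in I_j}|V_{ij}|\le\int_0^\infty\min\{\epsilon,2\alpha S_q(x/s')\}\,dx=(1+C\omega)\Lambda(\epsilon).
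$$
The unchanged cells contribute at most $2\tau(K)$ to the column mean of $|V_{ij}|$, and $\tau(K)\|b\|_1/\nu\le\omega$. The cases in $\mathcal O$ contribute at most $2L\delta$ to the right side of (4). That side is therefore at most
$$
(1+C\omega)\Lambda(\epsilon)\|b\|_1/\nu+C\zeta .
$$
Combine this with (13) and divide by $1+C\omega$. Since $m(b-\beta)/\nu\le C$, the division changes the left side by at most $C\omega$. This proves (7). ∎

## S.4 Proofs of Theorem 4.4 and Corollary 4.5

We first verify that (8) can be met. For every fixed $c>0$, Assumption 4.2 gives
$$
\tau(ch_p)=2c\int_{h_p}^\infty\bar G_0(ct)\,dt=o\Big(\int_{h_p}^\infty S_q(t)\,dt\Big)=o(p^{-1/2}).
$$
For $q=\infty$ the last step uses $\log2>1/2$. Take $K=c_ph_p$ with $c_p\to0$ slowly enough, and then let $L\to\infty$ slowly enough. Note that (8) forces $K\to\infty$.

By (5), $\Lambda(\epsilon)\asymp p^{-1/2}$ exactly when $\epsilon\asymp1/(\sqrt p\,h_p)$. Because $q>2$, in that case
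$$
\epsilon\to0,\qquad p\epsilon/\log(1/\epsilon)\to\infty .\tag{14}
$$
By monotonicity, $\Lambda(\epsilon)\le\kappa$ implies $\epsilon=O\{1/(\sqrt p\,h_p)\}$. Then (8) gives $\zeta\to0$.

**Proof of (a).** Write $\Lambda=\Lambda(\epsilon)$. Fix $r<1$ such that $\Lambda\le r\kappa$ for large $p$, and put $c_r=(1-r)/A$. Let
$$
\Psi(\gamma)=m(\gamma-\beta)-\Lambda\|\gamma\|_1,
$$
so that $\Gamma(\epsilon)=\{\Psi\le0\}$. If $\gamma'$ lies on the segment from $\beta$ to $\gamma$, then
$$
\Psi(\gamma)-\Psi(\gamma')\ge m(\gamma-\gamma')-\Lambda\|\gamma-\gamma'\|_1\ge c_r\|\gamma-\gamma'\| .\tag{15}
$$
Also $-A^2\le\Psi(\beta)\le0$. It follows that
$$
\|\gamma-\beta\|\le\frac{\Psi(\gamma)+A^2}{c_r},\qquad\operatorname{dist}\{\gamma,\Gamma(\epsilon)\}\le\frac{\Psi(\gamma)^+}{c_r}.\tag{16}
$$
In particular, $\Gamma(\epsilon)$ is compact and bounded uniformly in $p$.

*Upper bound.* A sample from any $H\in\mathcal N(\epsilon,\delta)$ is a.s. eventually an $(\epsilon',\delta')$-corruption of a clean sample, for any $\epsilon'>\epsilon$ and $\delta'>\delta$. Take $\epsilon',\delta'$ close enough to $\epsilon,\delta$. Theorem 4.3 and the continuity of $\Lambda$ then give $\Psi(\hat\beta)\le2C\zeta(1+\|\hat\beta\|)$ for all large $n$.

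For small $\zeta$, the first bound in (16) now shows that $\|\hat\beta\|$ is bounded by a constant. The second gives
$$
\operatorname{dist}\{\hat\beta,\Gamma(\epsilon)\}\le C_r\zeta ,\tag{17}
$$
with $C_r$ free of $p$ and $H$. This proves the last inequality in (a). The middle inequality holds because $\hat\beta$ is $q$-consistent.

*Lower bound.* Fix $x>0$. We show that, for large $p$, every $\gamma_0\in\Gamma(\epsilon)$ is within $x$ of a point to which all $q$-consistent estimators converge under some $H\in\mathcal N(\epsilon,0)$.

If $\|\gamma_0-\beta\|\le x$, take $H=H_0$, whose margins are in the tail class by Assumption 4.2. Otherwise move from $\gamma_0$ a distance $x$ toward $\beta$, and call the resulting point $\gamma$. By (15), $\Psi(\gamma)\le-c_rx$. Moreover, $\|\gamma\|$ is bounded, and
$$
c_rx\le\Lambda\|\gamma\|_1\le m(\gamma)\le A\|\gamma\| .
$$
The first condition in (6) therefore holds with some $\vartheta>0$ that does not depend on $p$ or $\gamma_0$.

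Since $\Lambda\le A/\sqrt p$ and $\|\gamma\|_1\le\sqrt p\|\gamma\|$, the same display shows that $\Lambda\asymp p^{-1/2}$ and $\|\gamma\|_1^2/\|\gamma\|^2\asymp p$. By (14), the second condition in (6) holds for large $p$, uniformly in $\gamma_0$. Theorem 4.2 supplies $H$.

Taking $\gamma_0$ to maximize $\ell$ gives $B_\ell(T;\epsilon,\delta)\ge\max_{\Gamma(\epsilon)}\ell-x$ for every $q$-consistent $T$. Since $x$ was arbitrary, (a) follows.

**Proof of (b).** The neighborhoods are nested, so we may decrease $\epsilon$ until $\Lambda(\epsilon)=r\kappa$ for a fixed $r>1$. Choose a unit vector $v$ with $m(v)=\kappa\|v\|_1$. Then $\|v\|_1\ge\sqrt p/A^2$. For $\gamma=\lambda v$,
$$
m(\gamma-\beta)\le r^{-1}\Lambda(\epsilon)\|\gamma\|_1+m(\beta).\tag{18}
$$
Take $\vartheta=(1-1/r)/2$. By (14) and (18), for each large $p$ both conditions in (6) hold for all large $\lambda$. Apply Theorem 4.2 and let $\lambda\to\infty$. ∎

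**Proof of Corollary 4.5.** Apply Theorem 4.4 with $\Lambda(\epsilon)=r\kappa$, for each fixed $r<1$ and each fixed $r>1$. This gives $\Lambda(\epsilon^*(\hat\beta))\sim\Lambda(\epsilon_q^*)\sim\kappa$. Now invert (5). For $q=\infty$, use $\log(1/\epsilon)\sim\frac12\log p$. ∎

## S.5 Proof of Theorem 4.6

*Upper bound.* Let $\gamma=\lambda(1,\dots,1)^\top$, and define $W$ as in Section S.2. For large $\lambda$ we have $EW^2\le2A^2\lambda^2p$. Independently of everything else, draw a uniformly random subset $\mathcal J\subset\{1,\dots,p\}$ of size $k<p$. Put $\xi_j=1\{j\in\mathcal J\}/(k\lambda)$.

Then $\gamma^\top\xi=1$. Lemma S.2 gives a model with slope $\gamma$ in which the response is unchanged and each covariate is changed with probability $k/p$. By Chebyshev's inequality,
$$
P(|W\xi_j|>st/2)\le\frac kp\cdot\frac{4EW^2}{k^2\lambda^2s^2t^2}\le\frac{8A^2}{ks^2t^2}.
$$
This is at most $\frac34\alpha S_q(t)$ for all $t$ beyond some $t_1$ free of $p$ and $\lambda$. Here $k=1$ suffices if $q<2$, and a large constant $k$ suffices if $q=2$.

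The marginal distribution functions are strictly increasing because $k<p$. For large $p$, Lemma S.1 with $d=1/4$ shows that they satisfy Assumption 2.1. Letting $\lambda\to\infty$ gives $\epsilon_q^*\le k/p$.

*Lower bound.* With $c,C$ from Theorem 4.3, fix $L$ such that $2/L\le\min\{c,1/(2AC)\}$. Choose $K\ge K_0$ with $\sqrt p\,\tau(K)\le L^{-3}/2$.

If $\delta+(p+1)\epsilon<L^{-3}/2$, a sample from any $H\in\mathcal N(\epsilon,\delta)$ is a.s. eventually a $(0,L^{-3}/2)$-corruption. For such corruptions $\zeta\le2/L$ and $\Lambda(0)=0$. So (7) gives $\|\hat\beta-\beta\|\le(1+\|\hat\beta\|)/2$, and the maximum bias is finite. ∎

## S.6 Proofs of the remarks

**Remark 4.1.** Keep $K$ as in Section S.4 and take $L=\delta^{-1/3}$. Then $\zeta=2\delta^{1/3}+o(1)$, and (17) gives the first claim. With $r=1/2$ it also shows that the bias is finite when $\Lambda(\epsilon)\le\kappa/2$ and $\delta$ is small. Together with Theorem 4.4(b), this gives the second claim.

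For the third, choose $\epsilon$ with $\Lambda(\epsilon)=4\kappa/\delta$, and let $\gamma=\lambda v$ as in (18). Use the construction of Section S.2 with $d=1/24$ and the constant selection probability $\pi=(1-d)\epsilon$. The $B_j$ are now independent of each other and of the data. The verification of Assumption 2.1 is unchanged.

We have $(1-2d)EQ\ge\mu$, so the calculation in (10) and (14) give $P(Q<\mu)\le\epsilon^2$ for large $p$. Since $\mu\ge\frac34\Lambda(\epsilon)\|\gamma\|_1$, (18) gives $E|W|\le\delta\mu/2$ for large $\lambda$. Thus $P(Q<|W|)\le\delta/2+\epsilon^2\le\delta$. Count these cases as casewise outliers and let $\lambda\to\infty$. ∎

**Remark 4.2.** Let $D=X^*-X$ and $\|u\|=1$. Then $|u^\top D|\le\sum_j|u_j|B_jM_j$. Using $e^x-1\le x+x^2e^x$ for $x\ge0$,
$$
E\big(e^{c|u^\top D|}\mid W\big)\le\exp\big[\pi(W)\{c\sqrt p\,EM_1+c^2E(M_1^2e^{cM_1})\}\big].
$$
In the proof of Theorem 4.4, $\epsilon\sqrt p\,EM_1\le\sqrt p\,\Lambda(\epsilon)$ is bounded. For small $c$, so is $\epsilon E(M_1^2e^{cM_1})$, because $\epsilon P(M_1>x)\le2\alpha\,2^{-x/s}$.

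The right side is thus at most $\exp\{C(1+|W|/\mu)\}$. Its expectation is bounded, since $W$ is centered normal with $E|W|\le\mu$. Cauchy–Schwarz and the normality of $X$ give the claim for $X^*=X+D$, with $c/2$ in place of $c$. ∎
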